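# Drift and the Largest Jump: A Short Proof of Convergence to a Local Minimum in SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one-dimensional Stochastic Gradient Descent (SGD) with a small constant step size $\varepsilon$, stopped after $n_\varepsilon$ steps. Dudukalov et al. (2025) found time scales on which its output converges, in probability or almost surely, to the minimum of the initial basin. We prove their theorems for infinite- and finite-variance noise by one short argument, based on Markov's inequality and the first Borel–Cantelli lemma. The gradient absorbs a small linear error in the noise sums, so only the largest single noise term has to be controlled. For finite variance, the same argument removes the iterated logarithm from the almost sure time scale.

## 1. Introduction

When SGD is run on a nonconvex loss, its output depends on when it is stopped. A run that is too short does not reach a minimum, and a run that is too long may be thrown into another basin by the noise. The main result of Dudukalov et al. (2025, Theorems 2.1 and 2.3) describes the time scales in between. The purpose of this paper is to give a simpler proof of it.

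We first fix the object of study. For a loss $f$ and a step size $\varepsilon>0$, let
$$
x_k^\varepsilon=x_{k-1}^\varepsilon-\varepsilon f'(x_{k-1}^\varepsilon)+\varepsilon\xi_k,\qquad k\in\mathbb N. \tag{1}
$$
The variables $\xi_k$ are independent and identically distributed with $\mathbb E\xi_1=0$, and the same sequence is used for every $\varepsilon$. Write
$$
S_0:=0,\qquad S_k:=\xi_1+\dots+\xi_k,\qquad \xi_n^*:=\max_{1\le k\le n}|\xi_k|.
$$

The original proof, which is the only one we know of, shows that the noise accumulated over the whole run is negligible: $\varepsilon\max_{k\le n_\varepsilon}|S_k|\to0$. On the time scales in question this is a delicate property. It is obtained from the Marcinkiewicz–Zygmund law of Anh et al. (2021), a general weak law of large numbers, Etemadi's inequality, Karamata's theorems, conjugate slowly varying functions, the central limit theorem and the law of the iterated logarithm. With an analysis of successive crossings of the minimum, the argument takes nine lemmas.

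We never prove that property. Away from the minimum, the gradient pulls the iterate back at a rate bounded below. It is therefore enough to know that, for small fixed $c,\delta>0$,
$$
|S_k-S_j|\le c\,(k-j)+\delta/\varepsilon\qquad\text{for all }0\le j<k\le n. \tag{2}
$$
The term $c(k-j)$ leaves so much room that, once large jumps are excluded, a union bound over all pairs $(j,k)$ proves (2) on every polynomial time scale. What remains is to check that $\varepsilon\xi^*_{n_\varepsilon}\to0$, which takes a few lines.

Section 2 states the results and Section 3 discusses earlier work. Appendix A contains the lemmas, and Appendix B deduces the theorems. The results of Dudukalov et al. on sticking to a critical point and on leaving a sharp maximum are separate statements, which we do not treat.

## 2. Main Results

Let $m$ be a local minimum of $f$ with basin $(M_l,M_r)$, where $-\infty\le M_l<m<M_r\le\infty$. In (1), $f'$ may be any Borel function on $\mathbb R$ with the following property.

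**[F]** The function $f'$ is bounded on each compact subset of $(M_l,M_r)$. On each compact subset of $(M_l,M_r)\setminus\{m\}$, the function $\operatorname{sign}(y-m)f'(y)$ has a positive lower bound.

Dudukalov et al. assume that $f'$ is bounded in the basin, is nonzero away from $m$, and can jump only at $m$. We read the last requirement as continuity away from $m$, in line with their Lemma A.11, whose proof divides by the minimum of $|f'|$ on a compact interval. These assumptions imply [F].

The starting points $x_0^\varepsilon$ are nonrandom and lie in a fixed compact set $J\subset(M_l,M_r)$. This includes the fixed starting point $x_0^\varepsilon=x$ of the original setting. For a bounded basin it also includes every family $x_0^\varepsilon\in(M_l+\Delta,M_r-\Delta)$ with $\Delta>0$. All limits in $\varepsilon$ are taken as $\varepsilon\downarrow0$ through real values.

### 2.1. Infinite Second Moment

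**[H₁]** For some $\alpha\in(1,2)$ and some slowly varying function (s.v.f.) $\ell$,
$$
H(u):=\mathbb P(\xi_1>u)+\mathbb P(\xi_1\le-u)=u^{-\alpha}\ell(u),\qquad u>0.
$$

**Theorem 2.1.** *Assume [F] and [H₁], and let $\varepsilon n_\varepsilon\to\infty$.*

1. *If $n_\varepsilon H(1/\varepsilon)\to0$, then $x^\varepsilon_{\lfloor n_\varepsilon\rfloor}\to m$ in probability.*
2. *Let $L\ge0$ be an s.v.f. for which $uL(u)$ is nondecreasing on $[0,\infty)$ and $\mathbb E\big[|\xi_1|^\alpha L^\alpha(|\xi_1|)\big]<\infty$. Put $\overline n_\varepsilon:=\varepsilon^{-\alpha}L^\alpha(1/\varepsilon)$. Then $\overline n_\varepsilon$ is monotone, $\varepsilon\overline n_\varepsilon\to\infty$ and $\overline n_\varepsilon H(1/\varepsilon)\to0$. If $n_\varepsilon\le\overline n_\varepsilon$, then $x^\varepsilon_{\lfloor n_\varepsilon\rfloor}\to m$ almost surely (a.s.).*

**Remark 2.2.**

1. This is Theorem 2.1 of Dudukalov et al. with fewer hypotheses. They also require $n_\varepsilon$ to be monotone and the two tails to be separately regularly varying and balanced.
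2. The proof of part (1) works for every $\alpha>1$. For $\alpha>2$, this confirms the conjecture on convergence in probability in their Remark 2.2.

### 2.2. Finite Second Moment

**[H₂]** $\mathbb E\xi_1^2<\infty$.

**Theorem 2.3.** *Assume [F] and [H₂]. If $\varepsilon n_\varepsilon\to\infty$ and $n_\varepsilon=O(\varepsilon^{-2})$, then $x^\varepsilon_{\lfloor n_\varepsilon\rfloor}\to m$ a.s., and hence in probability.*

**Remark 2.4.** This contains both parts of Theorem 2.3 of Dudukalov et al. There, convergence in probability requires $n_\varepsilon=o(\varepsilon^{-2})$, and almost sure convergence requires $n_\varepsilon=o\big(\varepsilon^{-2}/\ln\ln(1/\varepsilon)\big)$.

### 2.3. Other Moments

The following by-product is not needed for the two theorems above.

**Theorem 2.5.** *Assume [F] and let $r>1$. Then $x^\varepsilon_{\lfloor\varepsilon^{-r}\rfloor}\to m$ a.s. if and only if $\mathbb E|\xi_1|^r<\infty$.*

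**Remark 2.6.** Under [H₂] alone, the exponent $2$ in Theorem 2.3 therefore cannot be increased. Dudukalov et al. (Remarks 2.2 and 2.4) conjectured that almost sure convergence fails beyond $\varepsilon^{-2}$ for lighter tails as well. Theorem 2.5 disproves this whenever a moment of order greater than $2$ is finite. In particular, almost sure convergence holds for $f(x)=x^2/2$, Gaussian noise and $n_\varepsilon=\varepsilon^{-3}$, the example in their Figure 2(b).

## 3. Related work and discussion

The ingredients of our proof are classical. Our contribution is to combine them through (2), so that no limit theorem for $S_n$ is needed.

**Pathwise stochastic approximation.** Separating a deterministic convergence argument from a condition on noise sums over windows goes back at least to Kushner and Clark (1978). For decreasing step sizes, Kulkarni and Horn (1996) gave an elementary discrete proof under a condition that, like (2), compares a noise sum with an affine function of the window length; see also Wang, Chong and Kulkarni (1996). Lemma A.2 is a constant-step argument of this kind. It uses the familiar device of looking back to the last visit to a half-line.

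**Random walks with heavy tails.** Lemma A.1 uses the method of Fuk and Nagaev (1971): truncate the summands, then bound an exponential moment. Asmussen (1998) showed that the maximum of a reflected walk with negative drift and subexponential increments has the same asymptotics as its largest increment, which is the phenomenon behind Corollary A.3. The link between moments and strong laws for sums over windows appears in Chow (1973). Lemma A.4 is a textbook argument. We prove every estimate of this type that we use.

**Metastability.** Splitting the noise into small and large jumps is central to Imkeller and Pavlyukevich (2008) and to Wang, Oh and Rhee (2022). These works describe transitions between basins for smooth losses with nondegenerate critical points. The theorems above concern a single basin, allow flat or nonsmooth minima, and include almost sure convergence.

**Decreasing step sizes.** Under a global drift condition, Nguyen et al. (2026) prove almost sure convergence for noise with a finite $p$-th moment and steps satisfying $\sum\varepsilon_k=\infty$ and $\sum\varepsilon_k^p<\infty$. Theorem 2.5 shows a similar trade-off for the family of constant-step runs (1).

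## 4. Conclusion

Suppose that the noise has a finite moment of order greater than one, and that the length of the run is much larger than $1/\varepsilon$ but polynomial in it. Then SGD converges to the minimum of its basin as soon as the largest noise term is $o(1/\varepsilon)$, and the mode of convergence is inherited from that term. All four convergence statements of Theorems 2.1 and 2.3 of Dudukalov et al. follow from this criterion.

## Appendix A. Technical Results and Proofs

Section A.1 proves (2) in the absence of large jumps, Section A.2 shows that (2) forces descent, and Section A.3 bounds the largest jump. After a translation, we assume that $m=0$.

### A.1. Noise Without Large Jumps

**Lemma A.1.** *Let $\mathbb E|\xi_1|^p<\infty$ for some $p>1$, and let $c,q>0$. There is $\theta>0$ such that, almost surely, for all sufficiently large integers $u$ and all $1\le n\le u^q$,*
$$
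\xi_n^*\le\theta u\quad\Longrightarrow\quad|S_k-S_j|\le c\,(k-j)+u\ \text{ for all }0\le j<k\le n.
$$

*Proof.* We may assume that $p\le2$. Then
$$
e^z\le1+z+|z|^pe^{\max(z,0)},\qquad z\in\mathbb R,
$$
because $e^z-1-z$ is at most $|z|$ for $z<-1$, at most $z^2$ for $|z|\le1$, and at most $e^z$ for $z>1$. Put
$$
\theta:=\frac{p-1}{4q+4},\qquad\lambda:=\frac{(2q+2)\ln u}{u},\qquad\eta_i:=\min(\xi_i,\theta u).
$$
We have $\mathbb E\eta_1\le0$, $|\eta_1|\le|\xi_1|$ and $e^{\lambda\theta u}=u^{(p-1)/2}$. Since $\lambda\sqrt u\to0$, for large $u$ we get
$$
\mathbb Ee^{\lambda\eta_1}\le1+\lambda\,(\lambda\sqrt u)^{p-1}\,\mathbb E|\xi_1|^p\le e^{c\lambda}.
$$
By independence and Markov's inequality,
$$
\mathbb P\big(\eta_{j+1}+\dots+\eta_k>c(k-j)+u\big)\le e^{-\lambda u}=u^{-2q-2}.
$$
There are at most $u^{2q}$ pairs $0\le j<k\le u^q$, so the union of these events has probability at most $u^{-2}$. By the Borel–Cantelli lemma, a.s. none of them occurs once $u$ is large.

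If $\xi_n^*\le\theta u$, then $\eta_i=\xi_i$ for $i\le n$, which gives the upper bound on $S_k-S_j$. The same argument for $-\xi_i$ gives the lower bound. ∎

### A.2. Descent to the Minimum

Fix a compact interval $[a,b]\subset(M_l,M_r)$ whose interior contains $J\cup\{0\}$. Let $\delta>0$ be so small that $[a,b]$ contains the $3\delta$-neighborhood of $J\cup\{0\}$. By [F], there are $c,C>0$ such that
$$
|f'|\le C\ \text{ on }[a,b],\qquad f'\ge2c\ \text{ on }[\delta,b],\qquad f'\le-2c\ \text{ on }[a,-\delta].
$$

**Lemma A.2.** *Let $n\in\mathbb N$, $\varepsilon(C+c)\le\delta$ and $c\varepsilon n\ge b-a$. If (2) holds, then $|x_n^\varepsilon|\le3\delta$.*

*Proof.* We drop the superscript $\varepsilon$ and show by induction that, for $0\le k\le n$,
$$
\min\{-3\delta,\ x_0-\delta+c\varepsilon k\}\le x_k\le\max\{3\delta,\ x_0+\delta-c\varepsilon k\}. \tag{3}
$$
For $k=n$ this is the assertion, since $|x_0|\le b-a$.

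The case $k=0$ is clear. Suppose that (3) holds for all indices below $k$, so that $x_0,\dots,x_{k-1}\in[a,b]$. By (1) and (2), for every $j<k$,
$$
x_k\le x_j-\varepsilon\sum_{i=j}^{k-1}f'(x_i)+c\varepsilon(k-j)+\delta.
$$
If $x_0,\dots,x_{k-1}$ all exceed $\delta$, take $j=0$ to obtain $x_k\le x_0+\delta-c\varepsilon k$. Otherwise, take the last $j<k$ with $x_j\le\delta$ to obtain
$$
x_k\le\delta+\varepsilon C-2c\varepsilon(k-j-1)+c\varepsilon(k-j)+\delta\le2\delta+\varepsilon(C+c)\le3\delta.
$$
This is the upper bound in (3). The lower bound is symmetric. ∎

**Corollary A.3.** *Let $\mathbb E|\xi_1|^p<\infty$ for some $p>1$. Suppose that $\varepsilon n_\varepsilon\to\infty$ and $n_\varepsilon=O(\varepsilon^{-r})$ for some $r>1$. If $\varepsilon\xi^*_{n_\varepsilon}\to0$ in probability or a.s., then $x^\varepsilon_{\lfloor n_\varepsilon\rfloor}\to0$ in the same sense.*

*Proof.* Fix $\delta$ and $c$ as above. Apply Lemma A.1 with $q=r+1$, $u=\lfloor\delta/\varepsilon\rfloor$ and $n=\lfloor n_\varepsilon\rfloor$. For small $\varepsilon$ we have $u\ge\delta/(2\varepsilon)$ and $n\le u^q$, and the two numerical conditions of Lemma A.2 hold. Hence there is an a.s. positive random variable $\varepsilon_0$ such that, for all $\varepsilon<\varepsilon_0$,
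$$
\varepsilon\xi^*_{n_\varepsilon}\le\theta\delta/2\quad\Longrightarrow\quad\text{(2) holds}\quad\Longrightarrow\quad|x^\varepsilon_{\lfloor n_\varepsilon\rfloor}|\le3\delta.
$$
Letting $\delta\downarrow0$ along a sequence gives the almost sure statement. For the statement in probability, note that
$$
\mathbb P\big(|x^\varepsilon_{\lfloor n_\varepsilon\rfloor}|>3\delta\big)\le\mathbb P(\varepsilon_0\le\varepsilon)+\mathbb P\big(\varepsilon\xi^*_{n_\varepsilon}>\theta\delta/2\big)\to0.\qquad∎
$$

### A.3. The Largest Jump

**Lemma A.4.** *Let $g\ge0$ be a nondecreasing function on $[0,\infty)$ that is a positive power times an s.v.f., and let $\mathbb Eg(|\xi_1|)<\infty$. If $n_\varepsilon\to\infty$ and $n_\varepsilon=O(g(1/\varepsilon))$, then $\varepsilon\xi^*_{n_\varepsilon}\to0$ a.s.*

*Proof.* For every $t>0$,
$$
\sum_{k\ge1}\mathbb P\big(g(|\xi_k|)>tk\big)\le t^{-1}\,\mathbb Eg(|\xi_1|)<\infty.
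$$
By the Borel–Cantelli lemma, a.s. $g(|\xi_k|)=o(k)$, and so $g(\xi_n^*)=\max_{k\le n}g(|\xi_k|)=o(n)$. On this event, for every $\gamma>0$,
$$
g(\xi^*_{n_\varepsilon})=o\big(g(1/\varepsilon)\big)=o\big(g(\gamma/\varepsilon)\big),
$$
because $g(\gamma/\varepsilon)/g(1/\varepsilon)$ has a positive limit. Since $g$ is nondecreasing, $\xi^*_{n_\varepsilon}<\gamma/\varepsilon$ for all small $\varepsilon$. ∎

## Appendix B. Proofs of Main Results

Apart from the definition, we use one standard property of slowly varying functions (Bingham et al., 1987, Proposition 1.3.6). For every s.v.f. $\ell$ and every $s>0$,
$$
u^{-s}\le\ell(u)\le u^s\qquad\text{for all large }u. \tag{4}
$$

**Proof of Theorem 2.1.** By (4), $\mathbb E|\xi_1|^p<\infty$ for $1<p<\alpha$, and $n_\varepsilon=O(\varepsilon^{-\alpha-1})$ in both parts. Thus Corollary A.3 applies, and it suffices to show that $\varepsilon\xi^*_{n_\varepsilon}\to0$ in the appropriate sense.

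(1) For every $\gamma>0$,
$$
\mathbb P\big(\varepsilon\xi^*_{n_\varepsilon}>\gamma\big)\le n_\varepsilon H(\gamma/\varepsilon)\sim\gamma^{-\alpha}n_\varepsilon H(1/\varepsilon)\to0.
$$

(2) Put $g(u):=(uL(u))^\alpha$, so that $\overline n_\varepsilon=g(1/\varepsilon)$. Lemma A.4 gives $\varepsilon\xi^*_{n_\varepsilon}\to0$ a.s.

It remains to check the properties of $\overline n_\varepsilon$. It is monotone because $g$ is, and $\varepsilon\overline n_\varepsilon\to\infty$ by (4), since $\alpha>1$. Finally,
$$
g(u)H(u)\le\mathbb E\big[g(|\xi_1|);\ |\xi_1|\ge u\big]\to0\qquad\text{as }u\to\infty.\qquad∎
$$

**Proof of Theorem 2.3.** Apply Lemma A.4 with $g(u)=u^2$, and then Corollary A.3 with $p=r=2$. ∎

This completes the proof of the convergence theorems of Dudukalov et al. We finish with the by-product.

**Proof of Theorem 2.5.** If $\mathbb E|\xi_1|^r<\infty$, apply Lemma A.4 with $g(u)=u^r$, and then Corollary A.3 with $p=r$.

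For the converse, let $\mathcal F_k:=\sigma(\xi_1,\dots,\xi_k)$. We use Lévy's conditional Borel–Cantelli lemma (Durrett, 2019, Section 4.3): if $B_k\in\mathcal F_k$ and $\sum_k\mathbb P(B_k\mid\mathcal F_{k-1})=\infty$ a.s., then a.s. infinitely many $B_k$ occur.

Let $\mathbb E|\xi_1|^r=\infty$, and put $\varepsilon_k:=k^{-1/r}$ and $B_k:=\{|x_k^{\varepsilon_k}|>1\}$. By (1), $x_k^{\varepsilon_k}=Z_k+\varepsilon_k\xi_k$, where $Z_k$ is $\mathcal F_{k-1}$-measurable. The event $B_k$ occurs if $|Z_k|\le2$ and $\varepsilon_k|\xi_k|>3$. It also occurs if $|Z_k|>2$ and $\varepsilon_k|\xi_k|\le1$. Hence
$$
\mathbb P(B_k\mid\mathcal F_{k-1})\ge\min\Big\{\mathbb P\big(|\xi_1|>3k^{1/r}\big),\ \mathbb P\big(|\xi_1|\le k^{1/r}\big)\Big\}.
$$
For large $k$ the minimum is the first term, and its sum over $k$ diverges because $\mathbb E|\xi_1|^r=\infty$. Thus a.s. $|x_k^{\varepsilon_k}|>1$ infinitely often. Since $\lfloor\varepsilon_k^{-r}\rfloor=k$, almost sure convergence fails. ∎
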